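# The Exact Regret of Online Labeler Selection and the Value of Ground Truth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the crowd-sourcing problem of Liu and Liu. Each arriving task is given to a subset of $M$ labelers of unknown accuracy, their answers are combined by majority vote, and true labels are never revealed. Their main theorem gives regret $O(\log^2T)$, with a coefficient exponential in $M$. We give an algorithm that needs no repeated tasks and no tuning. Its regret is $O(M^5\Delta^{-2}\log(MT))$ uniformly in time, where $\Delta$ is the smallest gap, and asymptotically $C\log T$ with the smallest possible $C$ for every crowd. We then compare it with algorithms that are told every true label. If the accuracies are bounded away from 0 and 1 and the best set is not a single labeler, such algorithms can improve $C$ by a factor of at most $1+O(e^{-M(\bar p-1/2)^2})$, where $\bar p$ is the mean accuracy.

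**Keywords:** Crowd-sourcing, online learning, instance-optimal regret

## 1. INTRODUCTION

Training data are often labeled by a crowd whose members differ widely in accuracy. The user cannot grade them, because the true labels are what she is paying to find out. She must therefore learn whom to ask from the answers alone, while tasks keep arriving.

Liu and Liu [12] cast this as an online learning problem. Their algorithm LS_OL obtains reliable labels by assigning some tasks many times, and their main theorem bounds its regret by $O(\log^2T)$. The leading coefficient exceeds $4^M/\Delta^2$, and the analysis needs repeated answers to be independent. The journal version [13] reports matching upper and lower bounds of order $D_2(T)\log T$, where $D_2$ is an arbitrary unbounded function. This suggests that missing ground truth changes the order of the regret. We show that it does not, and that in a strong crowd it barely changes the constant.

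Within crowd-sourcing, the closest other work is that of Bonald and Combes [1, 2], who estimate accuracies from pairwise agreements. In [1] they obtain bounded regret for weighted voting when no labelers have to be selected. They also observe numerically that their estimates approach supervised ones in large crowds. Agreement has been used to select a single expert [11] or a committee of fixed size [14]. The optimal error exponent of label aggregation is found in [5].

Within online learning, optimal regret constants are described by programs of the type introduced by Graves and Lai [6]. Dong and Ma [4] attain such constants when rewards are observed and the optimal action is unique. Komiyama, Honda and Nakagawa [7] allow unobserved losses, for unrestricted outcome distributions and under regularity conditions. We borrow the estimate, test and fall-back design of [9, 4], and our tolerances play the role of the hinge in [7].

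Our problem falls outside the hypotheses of [4, 7]: rewards are hidden, only the product structure makes them identifiable, and optimal sets may tie. The general theory also does not say how large the constant is, or how much of it is due to missing labels. Our contributions are as follows.

1. We prove a logarithmic regret bound, uniform in time and polynomial in $M$, without re-assigning tasks.
2. We show that the same algorithm has the optimal leading constant for every crowd. Its regret is bounded exactly when the whole crowd is an optimal set.
3. We bound the value of ground truth by a factor independent of $M$, which tends to 1 exponentially fast in the strength of the crowd.
4. We determine the optimal constant explicitly, up to a factor of order $M^2$.

Section 2 sets up the problem. Section 3 presents the algorithm and its regret, Section 4 treats ground truth, and Section 5 concludes. Deferred proofs are in the appendices.

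## 2. PROBLEM FORMULATION AND PRELIMINARIES

### 2.1 The model

The labelers are $\mathcal M=\{1,\dots,M\}$, with $M\ge3$. Task $t$ has true label $Y_t\in\{\pm1\}$, and labeler $i$, if asked, reports $Y_tX_i(t)$. The signs $X_i(t)$ are independent of each other and of the true labels. Their means are $\theta_i=2p_i-1$, where $p_i$ is the accuracy of labeler $i$.

The assumptions of [12], $\bar p>1/2$ and $M>\log2/(2(\bar p-1/2)^2)$, say that $\theta$ lies in the open convex set
$$\Theta=\Big\{\lambda\in(-1,1)^M:\ \sum_i\lambda_i>\sqrt{2M\log2}\Big\}.$$
As in [12], we also take the true accuracies to be distinct, and we call such a $\theta$ *admissible*. Unlike [12], we allow several optimal sets.

Let $U_\lambda(S)$ be the accuracy under $\lambda$ of the majority vote of a nonempty set $S$, with ties broken fairly. Write $U=U_\theta$, $U^*=\max_SU(S)$ and $\Delta_S=U^*-U(S)$. Let $\Delta$ be the smallest positive gap. An algorithm that selects $S_1,S_2,\dots$ has regret
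$$R(T)=E\sum_{t\le T}\Delta_{S_t}.$$
The letter $c$ denotes absolute positive constants that may change from line to line.

### 2.2 Off-line selection

On the open cube, $U_\lambda(S)$ is strictly increasing in $\lambda_i$ for $i\in S$. Coupling gives
$$|U_\lambda(S)-U_\theta(S)|\le\tfrac12\|\lambda_S-\theta_S\|_1.\tag{1}$$
If $|S|$ is even and $i\notin S$, then
$$U(S\cup\{i\})-U(S)=\tfrac12\theta_i\,P(\text{the vote of }S\text{ is tied}).\tag{2}$$

For the analysis, order the labelers so that $\theta_1>\dots>\theta_M$. Every optimal set is an initial segment of odd size [12, Theorems 1 and 2]. Let $W=\{1,\dots,k\}$ be the largest one, and call the other labelers *outsiders*. If $k\ge3$, then (2) gives $\theta_i\ge2\Delta$ for all $i\in W$.

### 2.3 What agreements reveal

The *pattern* of a task is its vector of answers modulo a global sign. Its law does not depend on $Y_t$. Let $Q^S_\lambda$ be the product law of $(X_i)_{i\in S}$ under $\lambda$, let $P^S_\lambda$ be the law of the pattern, and put
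$$K_S(\lambda)=\mathrm{KL}(P^S_\theta\,\|\,P^S_\lambda).$$
The bound in (1) also holds for the total variation distance $\mathrm{TV}(P^S_\theta,P^S_\lambda)$.

Patterns determine the products $\theta_i\theta_j$. Hence for $k\ge3$ we have $K_W(\lambda)=0$ exactly when $\lambda_W=\pm\theta_W$. For $k=1$, $K_W$ vanishes identically.

Put $\beta=1/(100\sqrt M)$ and $\kappa=10^5M^{3/2}$. The third largest coordinate of any $\lambda\in\Theta$ exceeds $(\sqrt{2M\log2}-2)/(M-2)\ge2\beta$.

Call a set $V$ *safe* for $\lambda$ if it contains every optimal set of $\lambda$ and one of the following holds:

- $V=\mathcal M$;
- $|V|=1$;
- $\lambda$ is positive on $V$ and exceeds $\beta$ on three members of $V$.

Let $H(V)$ be the set of $\lambda\in\Theta$ for which $V$ is safe. Thus $H(\mathcal M)=\Theta$ and $\theta\in H(W)$.

**LEMMA 1.** *Let $|V|>1$ and $\theta,\lambda\in H(V)$.*

*(a) $\|\lambda_V-\theta_V\|_1\le\kappa\max_{i\ne j\in V}|\lambda_i\lambda_j-\theta_i\theta_j|$.*

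*(b) If $\|\lambda_V-\theta_V\|_1<\Delta$, then $\lambda\in H(W)$.*

## 3. LEARNING THE SELECTION AT THE OPTIMAL RATE

### 3.1 An online learning algorithm LS_AU

The algorithm alternates short *audits* with long *work periods*. An audit guesses $W$ and runs the cheapest experiment that can confirm the guess. A work period uses the smallest set that the evidence shows to be safe. Every task is assigned once and labeled by the majority vote of the selected set.

> **Online Labeler Selection with Audits: LS_AU**
>
> For $s=1,2,\dots$, set $\delta=2\kappa/s$. A *block* is $s^3$ new tasks. Steps 1–3 form audit $s$.
>
> **1. Estimate.** Give one block to $\mathcal M$, and let $\hat c_{ij}$ be the mean product of the answers of $i$ and $j$ on it. Choose $\hat\theta\in\overline\Theta$ minimizing $\max_{i\ne j}|\hat\theta_i\hat\theta_j-\hat c_{ij}|$. Let $\hat\Delta_S$ be its gaps, and let $\hat W$ be the union of the sets with $\hat\Delta_S\le\delta$.
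>
> **2. Plan.** Let $\mathcal N_S=\{Q:\mathrm{TV}(Q,P^S_{\hat\theta})\le\delta\}$. A *plan* is a possibly empty list of at most $s^2$ sets, with repetitions allowed. It is *valid* if
> $$\sum_{S\text{ in the plan}}\ \inf_{Q\in\mathcal N_S}\mathrm{KL}(Q\|P^S_\lambda)\ge s\quad\text{for all }\lambda\in\Theta\setminus H(\hat W).$$
> If a valid plan exists, choose one of least *price* $\sum_S(\hat\Delta_S+\delta)$.
>
> **3. Test.** Give one block to each entry $S$ of the chosen plan. If every empirical pattern law lies in its $\mathcal N_S$, set $H_s=H(\hat W)$. If not, or if no valid plan exists, set $H_s=\Theta$.
>
> **4. Work.** Let $\mathcal H_s=\bigcup_{\sqrt s\le u\le s}H_u$ and $y_s=\sum_{\sqrt s\le u\le s}u^4$. For the next $\ell_s=\lfloor e^{y_s}/s^2\rfloor$ steps $t$, select a smallest set that is safe for every member of $\mathcal D_t=\mathcal H_s\cap\mathcal E_t$, where
> $$\mathcal E_t=\{\lambda:\ n_{ij}(\lambda_i\lambda_j-\bar c_{ij})^2\le8\log(Mt)\ \text{ for all }i\ne j\}.$$
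> Here $n_{ij}$ counts the earlier tasks given to both $i$ and $j$, and $\bar c_{ij}$ is the mean product of their answers on those tasks.

*Figure 1: Description of LS_AU*

### 3.2 Main results

The crowds that cannot be excluded by using $W$, although $W$ is the wrong choice for them, form the set
$$\Lambda=\{\lambda\in\Theta:\ K_W(\lambda)=0,\ W\text{ is not optimal for }\lambda\}.$$
Following [6], define
$$C(\theta)=\inf\Big\{\sum_S\eta_S\Delta_S:\ \eta\ge0,\ \sum_S\eta_SK_S(\lambda)\ge1\ \text{ for all }\lambda\in\Lambda\Big\}.\tag{3}$$

**THEOREM 1.** *For every admissible $\theta$ and every sequence of true labels, LS_AU satisfies*
$$R(T)\le\frac{c\,M^5}{\Delta^2}\log(MT)\quad\text{for all }T\ge1,\qquad \lim_{T\to\infty}\frac{R(T)}{\log T}=C(\theta).$$
*If $W=\mathcal M$, then $\sup_TR(T)<\infty$.*

For lower bounds, let the true labels be independent fair signs. An algorithm is *consistent* if $R(T)=o(T^a)$ for every $a>0$ and every admissible crowd.

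**THEOREM 2.** *Every consistent algorithm that assigns each task once has $\liminf_TR(T)/\log T\ge C(\theta)$. Moreover, $C(\theta)>0$ unless $W=\mathcal M$.*

Theorem 1 shows in particular that a lower bound of order $D_2(T)\log T$ cannot apply to all algorithms. Algorithms that re-assign tasks are covered in Section 4.

### 3.3 Regret analysis of LS_AU

**Step 1.** An audit very rarely excludes the truth, and it usually confirms the right set.

**LEMMA 2.** *The regions $H_1,H_2,\dots$ are independent, and $P(\theta\notin H_s)\le e^{-s^4}$. For fixed $\theta$, $P(H_s\ne H(W))$ decays exponentially in $s$.*

**Step 2.** Audits obtain their evidence at the optimal price.

**LEMMA 3.** *The expected regret $r_s$ of audit $s$ satisfies $r_s\le cM^3\Delta^{-2}s^4$ and $\limsup_sr_s/s^4\le C(\theta)$. If $W=\mathcal M$, then $\sum_sr_s<\infty$.*

**Step 3.** The work periods contribute nothing to the leading term.

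**LEMMA 4.** *The expected regret of the work periods up to time $T$ is at most $cM^5\Delta^{-2}\log(MT)$. It is also bounded by a constant depending only on $\theta$.*

**Step 4.** At most $m(T)=\max\{s:\ell_{s-1}\le T\}$ audits begin by time $T$, where $\ell_0=0$. Since $\log\ell_s\sim s^5/5$, the sum $\sum_{s\le m(T)}s^4$ is $(1+o(1))\log T$, and it is always at most $c\log(2T)$. Lemmas 3 and 4 now give all the upper bounds in Theorem 1.

In particular LS_AU is consistent. Its selections use only patterns, so its regret does not depend on the true labels. Theorem 2 then gives the limit. ∎

### 3.4 Cost analysis of LS_AU

Let $\mathscr C(S)$ be the total payment per task to the members of $S$. A selection costs more than $W$ only if it contains an outsider, and then its gap is at least $\Delta$. The cost regret of [12] therefore satisfies
$$E\sum_{t\le T}\mathscr C(S_t)-T\mathscr C(W)\le\mathscr C(\mathcal M\setminus W)\,\frac{R(T)}{\Delta}.$$
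So it too drops from $O(\log^2T)$ to $O(\log T)$.

### 3.5 Discussion

#### 3.5.1 Computation

We do not claim that LS_AU runs in polynomial time. When the optimal set is unique, as assumed in [12], the order $\log T$ can be obtained efficiently as follows.

Let $\alpha=\min_l\max_{i\ne j;\ i,j\ne l}|\theta_i\theta_j|^{1/2}$ and $b=\sum_i\theta_i$. By [2, Lemma 4], if all pair products are known to within
$$r\le\min\{\alpha^2/2,\ \alpha^2b/64,\ \alpha b/(8M)\},$$
then triangular estimation has $\ell_\infty$ error at most $24r/\alpha^2$. Here $\alpha\ge2\beta$, so the $\ell_1$ error is at most $\xi=10^5M^2r$ whenever $\xi\le1$.

After $n$ exploration steps take $r=\sqrt{8\log(Mt)/n}$, and clip the estimates to $[-1,1]$. Select the estimated best set if it leads the runner-up by more than $\xi$. Otherwise explore with $\mathcal M$. Both sets are found among the initial segments and their variants in which the last member is replaced by the next labeler.

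By Hoeffding's inequality and (1), outside events of summable probability every exploitation is correct, and exploration requires $2\xi\ge\Delta$. The regret is thus at most $cM^4\Delta^{-2}\log(MT)$.

#### 3.5.2 Scope

We do not quantify the speed of convergence in Theorem 1, and lower-order terms can dominate for a long time when $C(\theta)$ is small. The restriction $M\ge3$ is necessary without re-assignment, since the agreements of two labelers cannot reveal which is better.

## 4. GROUND TRUTH AND ITS VALUE

### 4.1 Supervised algorithms

A *supervised* algorithm is told $Y_t$ after each step. It may also re-assign an old task and guess the arriving one, as LS_OL does.

Let $d(x,y)$ be the divergence between $\pm1$ variables with means $x$ and $y$. Put
$$K^{\rm gt}_S(\lambda)=\sum_{i\in S}d(\theta_i,\lambda_i),\qquad\Lambda^+=\{\lambda\in\Lambda:\lambda_W=\theta_W\}.$$
Define $C^{\rm gt}(\theta)$ by (3), with $K^{\rm gt}$ and $\Lambda^+$ in place of $K$ and $\Lambda$. The proof of Theorem 2 also shows that every consistent supervised algorithm satisfies
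$$\liminf_TR(T)/\log T\ge C^{\rm gt}(\theta).\tag{4}$$

### 4.2 Main results

Suppose that all $p_i$ lie in $[\gamma,1-\gamma]$. Let $c_\gamma$ denote positive constants depending only on $\gamma$, and let $\Gamma=M(\bar p-1/2)^2$. The definition of $\Theta$ gives $\Gamma>\frac12\log2$.

**THEOREM 3.** *If $k\ge3$, then*
$$C^{\rm gt}(\theta)\le C(\theta)\le\big(1+c_\gamma e^{-\Gamma}\big)\,C^{\rm gt}(\theta).$$

The factor does not involve the gaps. By (4), it bounds the asymptotic advantage over LS_AU of any consistent algorithm, even one with true labels and repeated tasks.

**THEOREM 4.** *Let $3\le k<M$, $\varepsilon^*=1-U^*$ and $\Delta_+=\min_{S\not\subseteq W}\Delta_S$. Then*
$$\frac1{c_\gamma M^2}\cdot\frac{(\varepsilon^*)^2}{\Delta_+}\ \le\ C(\theta)\ \le\ c_\gamma M^2\cdot\frac{(\varepsilon^*)^2}{\Delta_+}.$$

Hoeffding's inequality gives $\varepsilon^*\le e^{-2\Gamma}$. Suppose that $\bar p$ stays away from $1/2$ and the relative gap $\Delta_+/\varepsilon^*$ is at least $e^{-o(M)}$. Then the true coefficient is exponentially *small* in $M$, whereas the coefficient in [12] is exponentially large.

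The hypothesis $k\ge3$ cannot be dropped from Theorem 3.

**PROPOSITION 1.** *For every large $M$ there is an admissible crowd with $k=1$ and $\gamma=0.02$ for which $C(\theta)\ge(M/c)\,C^{\rm gt}(\theta)$.*

### 4.3 Analysis

The first inequality of Theorem 3 holds because $\Lambda^+\subseteq\Lambda$ and $K_S\le K_S^{\rm gt}$. Both constants vanish if $W=\mathcal M$, so assume otherwise. We convert any allocation $\eta$ that is feasible for $C^{\rm gt}$ into one that is feasible for $C$. Write $\nu=\gamma(1-\gamma)$, and $n_j=\sum_{S\ni j}\eta_S$ for each outsider $j$.

**Step 1.** We first simplify the supervised constraints. Let $\Lambda'$ consist of the $\lambda$ such that $\lambda_W=\theta_W$, $\theta_j\le\lambda_j\le\theta_k$ for all outsiders $j$, and $U_\lambda(S)\ge U^*$ for some $S\not\subseteq W$.

Raising the outsiders slightly shows that $\Lambda'\subseteq\overline{\Lambda^+}$. Conversely, any $\lambda\in\Lambda^+$ can be moved into $\Lambda'$ by moving coordinates toward $\theta$. If some outsider has $\lambda_j\ge\theta_k$, take $\theta$ with that one coordinate raised to $\theta_k$. Otherwise take the coordinatewise maximum of $\lambda$ and $\theta$. So the constraints over $\Lambda^+$ and over $\Lambda'$ are equivalent.

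We always have $d(x,y)\ge(x-y)^2/2$. On $\Lambda'$, the $\chi^2$ bound gives $d(\theta_j,\lambda_j)\le(\theta_j-\lambda_j)^2/(4\nu)$. Hence
$$\sum_jn_j(\lambda_j-\theta_j)^2\ge4\nu\ \text{ on }\Lambda'\cup\Lambda^+,\qquad n_j\ge\nu\ \text{ for every outsider }j.\tag{5}$$
The second inequality follows from the first by raising $\theta_j$ alone to $\theta_k$.

**Step 2.** Next we arrange that each exploring set contains enough members of $W$ to act as a noisy gold standard. Put
$$B_S=\prod_{i\in S}\sqrt{1-\theta_i^2},\qquad\rho=2\sqrt{U(\mathcal M)(1-U(\mathcal M))}.$$
The quantity $B_S$ is the Bhattacharyya coefficient that also governs the error exponent in [5]. The inequalities of Hoeffding and Cantelli give $1-U(\mathcal M)\le\min\{e^{-2\Gamma},1/(1+4\Gamma)\}<0.42$. Therefore $\rho\le\min\{2e^{-\Gamma},0.99\}$.

**LEMMA 5.** *Let $k\ge3$, and let $S$ maximize $U$ among the sets containing a given collection of outsiders. Then $B_S\le\rho$ and $B_{S\cap W}\le\rho^{4\gamma^3}$.*

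Move the weight of every set to a best set containing its outsiders. The objective does not increase and no $n_j$ decreases. So we may assume that Lemma 5 applies to every set in the support of $\eta$.

**Step 3.** On such sets, hiding the truth loses little information, up to a fixed ceiling.

**LEMMA 6.** *Let $S$ be as in Lemma 5, and let $\lambda\in(-1,1)^M$ agree with $\theta$ on $W$.*

*(a) $K_S(\lambda)\ge c_\gamma^{-1}\min\{1,\|\lambda_S-\theta_S\|_2^2\}$.*

*(b) If $\Gamma$ exceeds a threshold depending only on $\gamma$, then $K_S(\lambda)\ge(1-c_\gamma\rho)\min\{1/\nu,\ K^{\rm gt}_S(\lambda)\}$.*

**Step 4.** The ceiling costs nothing. For any numbers $a_j\ge0$ indexed by the outsiders,
$$\sum_jn_ja_j\ge1\quad\Longrightarrow\quad\sum_S\eta_S\min\Big\{\frac1\nu,\sum_{j\in S\setminus W}a_j\Big\}\ge1.\tag{6}$$
Indeed, let $\omega$ be the total weight of the sets at which the minimum equals $1/\nu$. These sets contribute $\omega/\nu$. If $\omega<\nu$, the other sets contribute at least $\sum_j(n_j-\omega)a_j\ge1-\omega/\nu$, because $n_j\ge\nu$.

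Now take $\lambda\in\Lambda$. Changing its sign does not affect any $K_S$, so we may assume $\lambda_W=\theta_W$. Then either $\lambda\in\Lambda^+$ or $\sum_i\lambda_i<0$. In the latter case,
$$\|\lambda-\theta\|_2^2\ge\frac1M\Big(\sum_i\theta_i\Big)^2=4\Gamma>1.$$

By (5), in both cases $a_j=(\lambda_j-\theta_j)^2/\nu$ satisfies the hypothesis of (6). Lemma 6(a) then shows that $c_\gamma\eta$ is feasible for (3). This proves Theorem 3 for $\Gamma$ below any threshold depending only on $\gamma$.

If $\Gamma\ge1/(2\nu)$, then in both cases $a_j=d(\theta_j,\lambda_j)$ also satisfies the hypothesis of (6). For large $\Gamma$, Lemma 6(b) shows that $\eta/(1-c_\gamma\rho)$ is feasible for (3). Since $\rho\le2e^{-\Gamma}$, Theorem 3 follows. ∎

## 5. CONCLUSION

We determined the asymptotic regret of online labeler selection under majority voting for every admissible crowd. One algorithm attains it and also has a finite-time bound polynomial in $M$. Unless the best set is a single labeler or some accuracies approach 0 or 1, true labels improve the constant by a bounded factor, and in a strong crowd by almost nothing. It remains open whether the exact constant can be attained in polynomial time.

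## 6. REFERENCES

[1] Bonald, T., and Combes, R. A streaming algorithm for crowdsourced data classification. arXiv:1602.07107 (2016).

[2] Bonald, T., and Combes, R. A minimax optimal algorithm for crowdsourcing. In *NIPS* (2017).

[3] Csiszár, I. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability 12* (1984), 768–793.

[4] Dong, K., and Ma, T. Asymptotic instance-optimal algorithms for interactive decision making. In *ICLR* (2023).

[5] Gao, C., Lu, Y., and Zhou, D. Exact exponent in optimal rates for crowdsourcing. In *ICML* (2016).

[6] Graves, T. L., and Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization 35* (1997), 715–743.

[7] Komiyama, J., Honda, J., and Nakagawa, H. Regret lower bound and optimal algorithm in finite stochastic partial monitoring. In *NIPS* (2015).

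[8] Kontorovich, A. On the tensorization of the variational distance. *Electronic Communications in Probability 30* (2025). arXiv:2409.10368.

[9] Lattimore, T., and Szepesvári, C. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *AISTATS* (2017).

[10] Lattimore, T., and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

[11] Liu, Y., and Helmbold, D. P. Online learning using only peer prediction. In *AISTATS* (2020).

[12] Liu, Y., and Liu, M. An online learning approach to improving the quality of crowd-sourcing. In *ACM SIGMETRICS* (2015).

[13] Liu, Y., and Liu, M. An online learning approach to improving the quality of crowd-sourcing. *IEEE/ACM Transactions on Networking 25*, 4 (2017).

[14] Sevüktekin, N. C., and Singer, A. C. Blind exploration and exploitation of stochastic experts. arXiv:2104.01078 (2021).

## Appendices

### Proof of Lemma 1

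(a) We use a linear form of the triangle identity behind [2]. Put $u=\theta-\lambda$ and $v=(\theta+\lambda)/2$, so that
$$z_{ij}:=\theta_i\theta_j-\lambda_i\lambda_j=u_iv_j+u_jv_i.$$
Three coordinates of $v$ in $V$ exceed $a=\beta/2$. For $V=\mathcal M$ this holds because $v\in\Theta$, and otherwise it follows from safety.

Renumber $V$ so that $|v_1|\ge|v_2|\ge\cdots$, and let $z=\max_{i\ne j\in V}|z_{ij}|$. The identity
$$2u_1v_2v_3=v_3z_{12}+v_2z_{13}-v_1z_{23}$$
gives $|u_1|\le3z|v_1|/(2|v_2v_3|)\le3z/(2a^2)$. For $j\ne1$ we have $u_j=(z_{1j}-u_1v_j)/v_1$, so $|u_j|\le5z/(2a)$. Summing gives $\|u_V\|_1\le(60000M+500M^{3/2})z\le\kappa z$.

(b) Every optimal set of $\lambda$ lies in $V$, as does $W$. By (1), such a set has $\theta$-gap less than $\Delta$, so it lies in $W$. If $k\ge3$, then $\lambda_i>\theta_i-\Delta\ge\theta_i/2$ on $W$. This is positive, and it exceeds $\beta$ for $i\le3$. ∎

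### Proof of Theorem 2 and of (4)

Fix an admissible $\lambda\in\Lambda$. No subset of $W$ is optimal for $\lambda$. This is clear if $k=1$ or $\lambda_W=\theta_W$. If $\lambda_W=-\theta_W$, all these subsets have accuracy below $1/2$.

Let $N_S$ count the selections of $S$ up to time $T$. The answers to a task amount to its pattern and an independent fair sign. The chain rule and the Bretagnolle–Huber inequality [10, Chapters 14 and 15] therefore give, for every event $\mathcal A$,
$$P_\theta(\mathcal A^c)+P_\lambda(\mathcal A)\ge\tfrac12\exp\Big(-\sum_SE_\theta[N_S]\,K_S(\lambda)\Big).$$
Let $\mathcal A$ be the event that more than $T/2$ selections are subsets of $W$. By consistency and Markov's inequality, the left side is at most $T^{-1+o(1)}$. Subsets of $W$ have $K_S(\lambda)=0$, so
$$\sum_{S\not\subseteq W}E_\theta[N_S]\,K_S(\lambda)\ge(1-o(1))\log T.$$

We may assume $\liminf R(T)/\log T<\infty$. Take a subsequence attaining it along which $E_\theta[N_S]/\log T\to\eta_S$ for all $S\not\subseteq W$. Then $\eta$ satisfies the constraint of (3) for every admissible $\lambda\in\Lambda$. These are dense in $\Lambda$, as one sees by perturbing outsiders. So $\eta$ is feasible, which proves the bound.

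If $W\ne\mathcal M$, raising one outsider above $\theta_k$ gives a member of $\Lambda$. Its constraint forces a fixed positive weight onto suboptimal sets, so $C>0$.

For (4), a supervised algorithm can simulate a re-assignment by giving the arriving task to $\mathcal M$. This lowers its regret, since $U(\mathcal M)>1/2$. The argument above then applies with $K^{\rm gt}$ and $\Lambda^+$. ∎

### Proof of Lemma 2

Each audit uses only its own fresh tasks, which gives independence.

For a closed convex set $\mathcal N$ of laws on a finite alphabet, the empirical law of $n$ samples from $P$ lies in $\mathcal N$ with probability at most $\exp(-n\inf_{Q\in\mathcal N}\mathrm{KL}(Q\|P))$ [3]. Condition on the first block of audit $s$. If $\theta\notin H(\hat W)$, validity applies with $\lambda=\theta$. All tests then pass with probability at most $e^{-s^3\cdot s}$.

Let $G_s$ be the event that $|\hat c_{ij}-\theta_i\theta_j|\le1/s$ for all pairs. Hoeffding's inequality gives $P(G_s^c)\le M^2e^{-s/2}$. On $G_s$, Lemma 1(a), extended to $\overline\Theta$ by continuity, gives $\|\hat\theta-\theta\|_1\le\delta$. Consequently, on $G_s$:

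- $|\hat\Delta_S-\Delta_S|\le\delta$ for all $S$;
- $\hat W=W$, provided $2\delta<\Delta$;
- $\mathcal N_S$ contains the ball of radius $\delta/2$ about $P_\theta^S$ and lies in the ball of radius $2\delta$.

By Lemma 1 with $V=\mathcal M$, each $\lambda\in\Theta\setminus H(W)$ changes some pair product by at least $\Delta/\kappa$. Hence
$$\mathrm{TV}(P^{\mathcal M}_\theta,P^{\mathcal M}_\lambda)\ge\Delta/(2\kappa).\tag{7}$$

Let $F=\lceil16\kappa^2/\Delta^2\rceil$ and $s\ge F$, so that $2\delta\le\Delta/(4\kappa)$. On $G_s$, Pinsker's inequality gives $\mathrm{KL}(Q\|P_\lambda^{\mathcal M})\ge\Delta^2/(8\kappa^2)$ for all such $\lambda$ and all $Q\in\mathcal N_{\mathcal M}$. So the plan consisting of $Fs$ copies of $\mathcal M$ is valid.

Thus for $s\ge F$, on $G_s$, we can have $H_s\ne H(W)$ only if one of at most $s^2$ empirical laws is farther than $\delta/2$ from its mean. Hoeffding's inequality and a union bound over sets of patterns bound this probability by $s^2\,2^{2^M}e^{-2\kappa^2s}$. ∎

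### Proof of Lemma 3

On $G_s$, the regret of the tests is at most $s^3$ times the price of the chosen plan. For $s\ge F$, comparison with $Fs$ copies of $\mathcal M$ bounds this by $2Fs^4$. In all cases the tests use at most $s^5$ tasks. Therefore
$$r_s\le s^3+2Fs^4+M^2s^5e^{-s/2}\le4Fs^4.$$

If $W=\mathcal M$, the first block has no regret, and for $s\ge F$ the empty plan is chosen on $G_s$. So $\sum_sr_s<\infty$.

Now let $W\ne\mathcal M$. Since $\Lambda$ is disjoint from $H(W)$, (7) shows that $C$ is finite. Each $K_S$ extends continuously to a map $[-1,1]^M\to[0,\infty]$, because $P_\theta^S$ has full support. We use the following fact, proved below.

**LEMMA 7.** *Let $W\ne\mathcal M$, and let $\lambda$ be a limit of points $\lambda^n\in\Theta\setminus H(W)$. If $K_W(\lambda)=0$ and $K_{\mathcal M}(\lambda)<\infty$, then $\lambda\in\overline\Lambda$.*

Fix $\zeta>0$ and a feasible $\eta^0$ with objective at most $C+\zeta$. Form $\eta^n$ from $(1+\zeta)\eta^0$ by adding weight $\zeta$ to $\mathcal M$ and weight $n$ to $W$. Its objective is at most $(1+\zeta)(C+\zeta)+\zeta$ for every $n$.

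Let $K^n_S(\lambda)$ be the infimum of $\mathrm{KL}(Q\|P_\lambda^S)$ over $\mathrm{TV}(Q,P^S_\theta)\le1/n$. We claim that for some $n$,
$$\sum_S\eta^n_SK^n_S(\lambda)\ge1\quad\text{for all }\lambda\in\Theta\setminus H(W).$$

Otherwise choose a violating $\lambda^n$ for each $n$, and pass to a subsequence converging to some $\lambda$. Joint lower semicontinuity of KL gives $\liminf K_S^n(\lambda^n)\ge K_S(\lambda)$. It follows that
$$K_W(\lambda)=0,\qquad K_{\mathcal M}(\lambda)\le1/\zeta,\qquad\sum_S\eta^0_SK_S(\lambda)\le1/(1+\zeta).$$
By Lemma 7 and continuity, this contradicts the feasibility of $\eta^0$.

Fix such an $n$. For large $s$, on $G_s$, the plan with $\lceil s\eta_S^n\rceil$ copies of each $S$ is valid and has price $s\sum_S\eta^n_S\Delta_S+O(1)$. Hence $\limsup r_s/s^4\le(1+\zeta)(C+\zeta)+\zeta$. Let $\zeta\to0$. ∎

### Proof of Lemma 7

If $k=1$, each $\lambda^n$ has an optimal set containing an outsider. Raising that coordinate slightly gives a point of $\Lambda$, and the claim follows.

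Let $k\ge3$, so that $\lambda_W=\pm\theta_W$. At most one coordinate of $\lambda$ equals 1. Indeed, two such labelers would never disagree, making $K_{\mathcal M}(\lambda)$ infinite.

Let $\lambda^\circ$ equal $\lambda$ on $W$ and $1-v$ elsewhere. For small $v>0$ we have $\lambda^\circ\in\Theta$:

- If $\lambda_W=\theta_W$, then $\lambda^\circ$ dominates $\theta$.
- If $\lambda_W=-\theta_W$, then $\sum_i\lambda_i\ge\sqrt{2M\log2}>2$ forces at least three outsiders. One of them has $\lambda_j<1$, so $\sum_i\lambda^\circ_i>\sum_i\lambda_i$.

Take $v$ so small that also $1-v>\lambda_j$ whenever $\lambda_j<1$. The points $\lambda(u)=(1-u)\lambda+u\lambda^\circ$, $0<u\le1$, lie in $\Theta$ and agree with $\lambda$ on $W$. It remains to show that $W$ is not optimal for $\lambda(u)$ when $u$ is small.

This is clear if $\lambda_W=-\theta_W$. It is also clear if some outsider has $\lambda_j=1$, since that outsider can replace labeler $k$.

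In the remaining case, for large $n$ the vector $\lambda^n$ is positive on $W$ and exceeds $\beta$ on $\{1,2,3\}$. So it has an optimal set not contained in $W$. In the limit, $U_\lambda(S)\ge U_\lambda(W)$ for some $S\not\subseteq W$. Passing to $\lambda(u)$ raises every outsider and makes this inequality strict. ∎

### Proof of Lemma 4

Hoeffding's inequality and a union bound over pairs and sample sizes give $P(\theta\notin\mathcal E_t)\le t^{-3}$. Lemma 2 gives $\ell_sP(\theta\notin\mathcal H_s)\le s^{-2}$. So the work steps with $\theta\notin\mathcal D_t$ contribute at most $c$ in total.

Call a work step *bad* if $\theta\in\mathcal D_t$ and the selected set $V$ differs from $W$. Then $V\supsetneq W$. At a bad step, some pair in $V$ must have
$$n_{ij}\le32\kappa^2\Delta^{-2}\log(Mt).$$
Otherwise every $\lambda\in\mathcal D_t$ would satisfy $|\lambda_i\lambda_j-\theta_i\theta_j|<\Delta/\kappa$ on $V$. By Lemma 1, the smaller set $W$ would then be safe for all of $\mathcal D_t$.

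The step increments the count of that pair. So on every sample path there are at most $cM^5\Delta^{-2}\log(MT)$ bad steps by time $T$. This proves the first claim.

Let $\tau$ be the last audit with $H_\tau\ne H(W)$, and let $\tau=1$ if there is none. By Lemma 2, all moments of $\tau$ are finite. For $s>\tau^2$ we have $\mathcal H_s=H(W)$, so no step of work period $s$ is bad. Work period $\tau^2$ ends by time $\exp(c\tau^{10})$. The pathwise bound therefore limits the total number of bad steps to $cM^5\Delta^{-2}(\log M+\tau^{10})$, which has finite mean. ∎

### Proof of Lemma 5

For laws $P,Q$ let $\mathrm{BC}(P,Q)=\sum_x\sqrt{P(x)Q(x)}$. This can only increase under data processing. Since $B_S=\mathrm{BC}(Q^S_\theta,Q^S_{-\theta})$, taking the majority vote gives
$$B_S\le2\sqrt{U(S)(1-U(S))},\tag{8}$$
for any set and any accuracy vector. Both $S$ and $W$ are at least as accurate as $\mathcal M$, so $B_S\le\rho$ and $B_W\le\rho$.

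By maximality, $A=S\cap W$ is an initial segment. If $|A|\ge k-1$, then $B_A\le B_W^{(k-1)/k}\le\rho^{2/3}$, which suffices.

Otherwise $k-1,k\notin S$. By (2) and maximality, $m=|S|$ is odd, say $m=2r+1$. Let $o_i=p_i/(1-p_i)$, and let $\sigma_r$ be the $r$-th elementary symmetric polynomial of $(o_i)_{i\in S}$. Adding $k-1$ and $k$ to $S$ changes its accuracy by
$$P(r\text{ correct})\,p_{k-1}p_k-P(r+1\text{ correct})\,(1-p_{k-1})(1-p_k).$$
By maximality this is not positive, so
$$o_k^2\le o_{k-1}o_k\le\frac{\sigma_{r+1}}{\sigma_r}\le\frac1m\sum_{i\in S}o_i.$$
The last step follows from Newton's inequalities and $\binom mr=\binom m{r+1}$.

Outsiders have $o_j<o_k$. It follows that
$$\sum_{i\in A}(o_i-1)\ge m(o_k^2-1)-m(o_k-1)\ge2m\theta_k.$$
Since $o_i-1\le\theta_i/\gamma$ on $A$, the Cauchy–Schwarz inequality gives $\sum_A\theta_i^2\ge4\gamma^2m\theta_k^2$.

Now raise all outsiders in $S$ to $\theta_k$, which only improves its accuracy, and apply (8) to the new vector. Using $-\frac12\log(1-x^2)\le x^2/(4\gamma)$ for $|x|\le1-2\gamma$, we obtain
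$$-\log\rho\le\frac1{4\gamma}\Big(\sum_A\theta_i^2+m\theta_k^2\Big)\le\frac1{8\gamma^3}\sum_A\theta_i^2\le\frac{-\log B_A}{4\gamma^3}.\qquad∎$$

### Proof of Lemma 6

Write $A=S\cap W$, $J=S\setminus W$ and $w(x)=\log\frac{1+x}{1-x}$. Let $Z$ be the sign of $\sum_Aw(\theta_i)X_i$, with ties broken fairly. Under both $\theta$ and $\lambda$ its mean is
$$\mu=\mathrm{TV}(Q^A_\theta,Q^A_{-\theta})\ge1-B_A\ge1-\rho^{4\gamma^3}.$$

(a) The vector $(ZX_j)_{j\in J}$ is a randomized function of the pattern. Its law under $\lambda$ is $\frac{1+\mu}2Q^J_\lambda+\frac{1-\mu}2Q^J_{-\lambda}$, and likewise under $\theta$. The triangle inequality gives
$$\mathrm{TV}(P^S_\theta,P^S_\lambda)\ge\mu\,\mathrm{TV}(Q^J_\theta,Q^J_\lambda).$$
By [8, Theorem 1], two product laws whose marginal distances form the vector $x$ are at distance at least $0.17\min\{1,\|x\|_2\}$. Here $x_j=|\theta_j-\lambda_j|/2$. Pinsker's inequality and $\rho\le0.99$ prove (a).

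(b) We may assume $K_S(\lambda)<1/\nu$. Taking $\Gamma$ large makes $B_A$ as small as we need in terms of $\gamma$.

*First, $\lambda_S$ is within a bounded distance of $\theta_S$.* Jensen's inequality and subadditivity of the square root give
$$e^{-1/(2\nu)}\le\mathrm{BC}(P_\theta^S,P_\lambda^S)\le\mathrm{BC}(Q^S_\theta,Q^S_\lambda)+\mathrm{BC}(Q^S_\theta,Q^S_{-\lambda})\le e^{-\|\lambda_S-\theta_S\|_2^2/8}+B_A.$$
For small $B_A$ this yields $\|\lambda_S-\theta_S\|_2^2\le c_\gamma$.

*Second, $\lambda_S$ stays away from $\pm1$.* For $j\in J$, data processing applied to $ZX_j$ gives
$$\frac1\nu>d(\mu\theta_j,\mu\lambda_j)\ge\gamma\log\frac2{1-|\mu\lambda_j|}-\log2.$$
For small $B_A$, $\mu$ is close to 1, so $|\lambda_j|\le1-1/c_\gamma$.

Together these two facts show that the vector $h=(w(\lambda_i)-w(\theta_i))_{i\in S}$ satisfies
$$\|h\|_2^2\le c_\gamma\|\lambda_S-\theta_S\|_2^2\le c_\gamma\min\{1,K^{\rm gt}_S(\lambda)\}.\tag{9}$$

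*Finally we bound the information lost.* Put $L(x)=\sum_Sw(\theta_i)x_i$, $D(x)=\sum_Sh_ix_i$ and $g(y)=1/(1+e^{-y})$. Given the pattern $\{x,-x\}$, the probability of $x$ is $g(L)$ under $\theta$ and $g(L+D)$ under $\lambda$. The divergence between these two conditional laws is
$$D^2\int_0^1(1-u)\,g'(L+uD)\,du\le\tfrac12D^2e^{|D|/2}e^{-L/2},$$
because $g'(y)\le e^{-y/2}$. Also $Q^S_\theta(x)e^{-L(x)/2}=2^{-|S|}B_S$.

Write $E_0$ for expectation under uniform signs. The chain rule and the Cauchy–Schwarz inequality give
$$K^{\rm gt}_S-K_S\le\tfrac12B_S\,E_0\big[D^2e^{|D|/2}\big]\le2B_S\|h\|_2^2\,e^{\|h\|_2^2/4}.$$
Here we used $E_0D^4\le3\|h\|_2^4$ and $E_0e^{|D|}\le2e^{\|h\|_2^2/2}$. By (9) and $B_S\le\rho$, the right side is at most $c_\gamma\rho K_S^{\rm gt}$. ∎

### Proof of Theorem 4

By Theorem 3 it suffices to bound $C^{\rm gt}$.

*Upper bound.* The error $1-U_\lambda(S)$ is affine, with nonnegative coefficients, in each error rate $q_j=(1-\lambda_j)/2$. So its logarithm has slope at most $1/q_j$ in $q_j$.

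For an outsider $j$, let $S_j$ be a best set containing $j$, and let $\Delta_j$ be its gap. Replacing $k$ by $j$ in $W$ multiplies the error by at most $1/\gamma$, so $\Delta_j\le\varepsilon^*/\gamma$. For each outsider $j$, add weight $2M(\varepsilon^*)^2/(\gamma^4\Delta_j^2)$ to $S_j$.

Take $\lambda\in\Lambda'$ and $S\not\subseteq W$ with $U_\lambda(S)\ge U^*$. Let $\bar\Delta=\max_{j\in S\setminus W}\Delta_j$, which is at most $\min\{\Delta_S,\varepsilon^*/\gamma\}$. Then
$$\|\lambda_S-\theta_S\|_1\ge2\gamma\log(1+\Delta_S/\varepsilon^*)\ge\gamma^2\bar\Delta/\varepsilon^*.$$
Consequently
$$\sum_jn_j\,d(\theta_j,\lambda_j)\ge\frac{2M(\varepsilon^*)^2}{\gamma^4\bar\Delta^2}\cdot\frac{\|\lambda_S-\theta_S\|_1^2}{2M}\ge1.$$
The allocation is thus feasible, and its objective is at most $2M^2(\varepsilon^*)^2/(\gamma^4\Delta_+)$.

*Lower bound.* Let $S$ attain $\Delta_+$, and fix an outsider $j\in S$. If $|S|$ is even, add a fair coin as an extra voter. Let $N$ count the correct votes among the $2r$ voters other than $j$. The slope of $U(S)$ in $p_j$ is $P(N=r)$.

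We have $P(N\le r)\ge1-U(S)\ge\varepsilon^*$ and $P(N\ge r)\ge U(S)\ge U(\mathcal M)>\varepsilon^*$. The law of $N$ is unimodal, so $r$ is the most likely value in one of these two ranges. Hence $P(N=r)\ge\varepsilon^*/M$.

Raising $\theta_j$ by $\min\{2M\Delta_+/\varepsilon^*,\ \theta_k-\theta_j\}$ therefore gives a member of $\Lambda'$. By (5), every feasible allocation has $n_j\ge\nu(\varepsilon^*)^2/(M\Delta_+)^2$. Its objective is at least $n_j\Delta_+$. ∎

### Proof of Proposition 1

Take $\theta_2=0.9$ and $\theta_3=2/\sqrt M$. Choose distinct $\theta_4,\dots,\theta_M$ between $1.19/\sqrt M$ and $1.2/\sqrt M$, and put
$$\theta_1=\frac{\theta_2+\theta_3}{1+\theta_2\theta_3}+h.$$
For large $M$ and small $h\ge0$ this crowd is admissible. Write $V=\{1,2,3\}$. Direct calculation gives $U(\{1\})-U(V)=h(1+\theta_2\theta_3)/4$.

Set $h=0$, let $M\to\infty$, and consider $2U(\{1,\dots,m\})-1$ for odd $m\ge5$. For fixed $m$, its limit is $1.8\binom{m-1}{(m-1)/2}2^{1-m}\le0.675$. If $m\to\infty$, the central limit theorem bounds its limit superior by $2\Phi(1.2)-1<0.8$, where $\Phi$ is the normal distribution function. Since $\theta_1>0.9$, for large $M$ only $\{1\}$ and $V$ are optimal at $h=0$.

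Fix such an $M$ and let $h\downarrow0$. Then $k=1$, the gap $\Delta_V$ is of order $h$, and all other positive gaps stay above some $a_M>0$.

Define $\lambda$ by $\lambda_1=\theta_1-2h$ and $\lambda_2=\theta_1\theta_2/\lambda_1$, leaving the rest unchanged. Under $\lambda$ the set $V$ beats $\{1\}$, so $\lambda\in\Lambda$. Every set has $K_S(\lambda)\le K^{\rm gt}_S(\lambda)\le ch^2$.

The pattern probabilities of $V$ are $\frac14(1+\sum_{i<j}\theta_i\theta_jx_ix_j)$. They are bounded below by an absolute constant. Because $\lambda_1\lambda_2=\theta_1\theta_2$, they change by at most $ch/\sqrt M$. So $K_V(\lambda)\le ch^2/M$, and for small $h$,
$$C\ge\min_{S:\,K_S(\lambda)>0}\frac{\Delta_S}{K_S(\lambda)}\ge\frac{M}{ch}.$$

On the other hand, by (1) every $\lambda\in\Lambda^+$ has either $\|\lambda_V-\theta_V\|_1\ge\Delta_V$ or $\|\lambda-\theta\|_1\ge a_M$. So weight $c/h^2$ on $V$ and weight $2M/a_M^2$ on $\mathcal M$ are feasible for the supervised program. Hence $C^{\rm gt}\le c/h$ for small $h$, which proves the claim. ∎
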